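# Structure Preserving PI Control of Flow Networks in Every $L_p$ Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control effort is minimized subject to a bound $\tau$ on the integrated response to load disturbances, with both measured as $L_p$ gains, $1\le p\le\infty$. The plant is a connected network of $n$ leaky buffers with controlled flows. If the network has an external supply and $\tau$ exceeds an explicit threshold, a PI controller in which each link reads a single node is optimal among all causal controllers, including nonlinear and centralized ones. If there is no supply, $n\ge3$ and $\tau$ is large enough, a PI controller in which each link reads its two end nodes is optimal within a factor $2+3\ln n$. For $p=\infty$, a logarithmic loss is unavoidable on some such networks, even for centralized rational controllers.

## 1. Introduction

Optimal controllers for large networks are seldom simple. This is especially true when signals are measured by their peaks, as they should be when pumps and valves have limited capacity. Linear controllers that minimize a peak gain can be irrational (Dahleh and Pearson, 1987), and nonlinear controllers can outperform all linear ones (Stoorvogel, 1995).

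Positive systems are an exception, since all their $L_p$ gains are determined by the static gain. This leads to scalable synthesis when closed loop positivity is imposed as a constraint (Briat, 2013; Rantzer, 2015), but it does not tell how much the constraint costs. For the $L_2$ gain and a symmetric state matrix, Lidström and Rantzer (2016) found sparse controllers that are optimal without any constraint; see also Bergeling, Pates and Rantzer (2019). Integral action was added by Rantzer, Lidström and Pates (2016), who treated the case $p=2$ of the following problem:

*Given a network of buffers*

$$\dot x=-Mx+B(u+v),\qquad \dot z=x,\qquad e=r-x,\tag{1}$$

*initially at rest, find a controller from $e$ to $u$ that minimizes the $L_p$ gain from $r$ to $u$, while the $L_p$ gain from $v$ to $z$ is at most $\tau$.*

For $\tau\ge\|M^{-2}B\|_2$, they showed that a multiple of

$$B^TM^{-2}+\tfrac1sB^TM^{-1}\tag{2}$$

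is optimal. Their proof rests on least squares. For $p\ne2$, the controller (2) can miss the optimum by a power of the number of links, as shown in section 5.

This paper asks whether the optimality of structure preserving PI control is peculiar to $p=2$. The answer depends on whether the network has an external supply. If it does, a different PI controller is exactly optimal for each $p$, once $\tau$ exceeds a threshold. If it does not, the controller (2) can be reweighted to come within a logarithmic factor for large $\tau$, and this order is sharp for $p=\infty$.

The closest earlier result for other norms seems to be that of Blanchini et al. (2022), where nonlinear decentralized laws, including PI laws, converge to the flow of least $p$-norm under constant demand. That result concerns the equilibrium, whereas the gains here cover all time-varying signals.

Several ideas are borrowed. The first proof combines the ground state of a nonlinear graph Laplacian with the classical Schur test. The logarithm in the second result, and the example showing that it is needed, are dynamic counterparts of the flow-cut gap of Leighton and Rao (1999). Reweighted electrical flows were used for oblivious routing by Goranci et al. (2024), who average many such flows using the localization theorem of Schild, Rao and Srivastava (2018). Here a single flow is needed, and its transients must be bounded too. The use of a convex functional dissipated by the heat flow comes from vector-valued Littlewood–Paley theory (Xu, 1998) and from the sharpened localization theorem of Gurel-Gurevich, Nachmias and Sachdeva (2026).

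Section 2 fixes notation and section 3 proves the two main theorems. Section 4 discusses implementation and sharpness, section 5 gives examples and section 6 concludes. Two lemmas are placed in an appendix.

## 2. Notation

Let $1/p+1/q=1$. The vector $p$-norm is $|x|_p$ and the induced matrix norm is $\|X\|_p$. Signals are measured by $\|u\|_{L_p}=(\int_0^\infty|u(t)|_p^p\,dt)^{1/p}$, with the usual change for $p=\infty$. Inequalities, powers of vectors, $\operatorname{abs}$ and $\operatorname{sign}$ act entrywise. Row $i$ of $Y$ is $Y_i$, the unit vectors are $\delta_i$, and $\mathbf 1$ is the vector of ones.

The system (1) is a *flow network* if

- $M=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_i>0$;
- each of the $m$ columns of $B$, called *links*, is an *edge* $c_\ell(\delta_i-\delta_j)$ or a *supply* $c_\ell\delta_i$, with $c_\ell>0$;
- the edges connect all nodes.

A supply is regarded as a link from an extra node, the *exterior*. The network is *open* if it has a supply, and then $B$ has range $\mathbb R^n$. Otherwise it is *closed*, and the range is $\mathbf 1^\perp$.

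A *controller* $K$ is any causal map from $e$ to $u$ for which the closed loop has unique solutions. Its *effort* $J_p(K)$ is the least $\gamma$ such that $\|u\|_{L_p}\le\gamma\|r\|_{L_p}$ whenever $v=0$. It is *$\tau$-admissible* if $\|z\|_{L_p}\le\tau\|v\|_{L_p}$ whenever $r=0$.

For proper rational $K$ and $P=(sI+M)^{-1}B$, the two closed loop maps are

$$F_K=(I+KP)^{-1}K,\qquad R_K=\tfrac1sP(I+KP)^{-1}.$$

Since $P$ is stable, $K$ is stabilizing exactly when $F_K$ is stable. If $K=K_0(I+M/s)$ with $K_0$ constant, then $KP=K_0B/s$, so

$$F_K=K_0(sI+BK_0)^{-1}(sI+M),\qquad R_K=(sI+M)^{-1}(sI+BK_0)^{-1}B.\tag{3}$$

Finally, let $\gamma_p$ be the least number such that the equation $Bu=Mr$, whenever solvable, has a solution with $|u|_p\le\gamma_p|r|_p$. By Lemma 4 in the appendix, every controller that is $\tau$-admissible for some finite $\tau$ satisfies

$$J_p(K)\ge\gamma_p.\tag{4}$$

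## 3. Main results

For an open network, define a flow $f\in\mathbb R^m$ as follows.

- If $1<p<\infty$, let $y\ge0$ maximize $|My|_q/|B^Ty|_q$ over $\mathbb R^n\setminus\{0\}$, call the maximum $\gamma$, and put $f=\gamma^q\operatorname{sign}(B^Ty)\operatorname{abs}(B^Ty)^{q-1}$.
- If $p=\infty$, let $f$ minimize $|f|_\infty$ subject to $Bf=M\mathbf 1$, with all directed cycles of flow cancelled, including those through the exterior.
- If $p=1$, let $f$ solve $Bf=M\mathbf 1$ on a tree of shortest paths from the exterior, where link $\ell$ has length $1/c_\ell$.

A nonnegative maximizer $y$ exists, since passing to $\operatorname{abs}(y)$ does not decrease the ratio. In all three cases $f$ is nonnegative on the supplies. Orient the edges so that $f\ge0$, which only changes sign conventions. Let $h(\ell)$ be the node at which column $\ell$ has its positive entry, and define $\Theta\in\mathbb R^{m\times n}$ by

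$$\phi_i=\sum_{h(\ell)=i}c_\ell f_\ell,\qquad \Theta_{\ell i}=\begin{cases}f_\ell/\phi_i&\text{if }h(\ell)=i,\\0&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Consider an open flow network and $1\le p\le\infty$. Then $\phi>0$ and $B\Theta$ is invertible. Assume that*

$$\tau\ge\big\|M^{-2}(B\Theta)^{-1}\operatorname{abs}(B)\big\|_p .$$

*Then the least effort of a $\tau$-admissible controller is $\gamma_p$. It is attained by the stabilizing controller*

$$\widehat K(s)=\Theta\Big(M+\frac1sM^2\Big),$$

*and $F_{\widehat K}$ has a nonnegative impulse response.*

**Proof.** We first show that $Bf=M\xi$ for some $\xi>0$. For $p=1$ and $p=\infty$, take $\xi=\mathbf 1$. Otherwise $y$ maximizes the differentiable function $|My|_q^q-\gamma^q|B^Ty|_q^q$, so

$$Bf=M\xi,\qquad \xi=(My)^{q-1}.\tag{5}$$

If $y$ had a zero entry, there would be neighbours $i,j$ with $y_i=0<y_j$. All terms of $\sum_\ell B_{i\ell}f_\ell$ would then be nonpositive and one would be negative, contradicting (5). Hence $\xi>0$.

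It follows that $\phi\ge Bf>0$. By construction $\Theta\phi=f$ and $B\Theta=I-\Pi$ with $\Pi\ge0$. Thus

$$(I-\Pi)\phi=M\xi>0.$$

Put $N=(I-\Pi)M$. The matrix $-N$ has nonnegative off-diagonal entries and maps the positive vector $M^{-1}\phi$ to a negative one. It is therefore Hurwitz, and $\exp(-Nt)\ge0$. Formula (3) with $K_0=\Theta M$ gives

$$F_{\widehat K}=\Theta M+\Theta M(sI+N)^{-1}\Pi M,\qquad R_{\widehat K}=(sI+M)^{-1}(sI+N)^{-1}B.$$

So $\widehat K$ is stabilizing and $F_{\widehat K}$ has a nonnegative impulse response. The absolute impulse response of $R_{\widehat K}$ has integral at most

$$M^{-1}N^{-1}\operatorname{abs}(B)=M^{-2}(B\Theta)^{-1}\operatorname{abs}(B).$$

By Lemma 5(a), $\widehat K$ is $\tau$-admissible and $J_p(\widehat K)\le\|X\|_p$, where $X=F_{\widehat K}(0)=\Theta(I-\Pi)^{-1}M$. This matrix satisfies

$$X\ge0,\qquad BX=M,\qquad X\xi=f.$$

In view of (4), it remains to prove that $\|X\|_p\le\gamma_p$.

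For $p=\infty$, we have $\|X\|_\infty=|X\mathbf 1|_\infty=|f|_\infty\le\gamma_\infty$.

For $p=1$, the column $X\delta_i$ solves $Bu=M\delta_i$ and is supported on the tree. It is thus the flow along a shortest path, which is a solution of least 1-norm. Hence $|X\delta_i|_1\le\gamma_1$ for every $i$.

For $1<p<\infty$, put $\alpha=(My)^q$ and $\beta=(\gamma B^Ty)^q$. Then

$$X\alpha^{1/p}=X\xi=f=\gamma\beta^{1/p},\qquad X^T\beta^{1/q}=\gamma(BX)^Ty=\gamma\alpha^{1/q},$$

so $\|X\|_p\le\gamma$ by Lemma 5(b). For every $r$, a least solution of $Bu=Mr$ gives $y^TMr=y^TBu\le\gamma_p|B^Ty|_q|r|_p$. Hence $\gamma\le\gamma_p$, which completes the proof. ∎

In a closed network there is no exterior to draw from, and this construction is not available. Instead we return to (2) and choose new weights.

**Theorem 2.** *Consider a closed flow network with $n\ge3$ and $1\le p\le\infty$. There are positive diagonal matrices $W,D$ and a number $k>0$ such that*

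$$\widetilde K(s)=kWB^TD^{-1}\Big(I+\frac1sM\Big)$$

*is stabilizing, is $\tau$-admissible for all sufficiently large $\tau$, and satisfies*

$$J_p(\widetilde K)\le(2+3\ln n)\,\gamma_p .$$

**Proof.** For $W=\operatorname{diag}(w_\ell)$ and $D=\operatorname{diag}(d_i)$, put $L=BWB^T$ and

$$G=\int_0^\infty\operatorname{abs}\big(WB^T\exp(-tD^{-1}L)D^{-1}M\big)\,dt.$$

The integral converges because $B^T$ annihilates the kernel of $L$. We first choose weights that make $\eta^TG\xi$ small for one given pair of vectors, and then use a fixed point to bound $\|G\|_p$.

*Step 1: a Poincaré inequality.* Choose $r_0$ with $\mathbf 1^TMr_0=1$ and $|r_0|_p=1/|M\mathbf 1|_q$. Let $\mathcal Y=\{y:y^TMr_0=0\}$, a complement of the span of $\mathbf 1$.

For any $r$, the vector $r'=r-r_0\mathbf 1^TMr$ satisfies $\mathbf 1^TMr'=0$ and $|r'|_p\le2|r|_p$. So $Mr'=Bu$ for some $u$ with $|u|_p\le2\gamma_p|r|_p$. For $y\in\mathcal Y$ we have $y^TMr=y^TBu$, and therefore

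$$|My|_q\le2\gamma_p|B^Ty|_q.$$

Let $Y$ be a matrix with columns in $\mathcal Y$. Apply the inequality to $y=Y\zeta$, with $\zeta$ standard Gaussian, and take $q$th moments. If $q=\infty$, maximize over Euclidean unit vectors $\zeta$ instead. This gives

$$\big|(\mu_i|Y_i|_2)_i\big|_q\le2\gamma_p\,\big|(|(B^TY)_\ell|_2)_\ell\big|_q.\tag{6}$$

*Step 2: weights for one pair of vectors.* Let $\mathcal C$ be the convex set of positive diagonal pairs $(W,D)$ such that $y^TDy\le y^TLy$ on $\mathcal Y$. By the Courant–Fischer theorem, the nonzero eigenvalues of $D^{-1}L$ are at least 1 on $\mathcal C$.

Given $\xi,\eta\ge0$ with $|\xi|_p=|\eta|_q=1$, define

$$U=\sum_\ell w_\ell\eta_\ell^2,\qquad V=\sum_i\mu_i^2\xi_i^2/d_i.$$

The sum $U+V$ is convex in $(W,D)$, and the matrix inequality defining $\mathcal C$ holds strictly for large $W$. Lagrange duality, with multiplier $YY^T$ and the columns of $Y$ in $\mathcal Y$, gives

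$$\inf_{\mathcal C}(U+V)=\sup_Y\inf_{w,d>0}\Big[\sum_\ell w_\ell\big(\eta_\ell^2-|(B^TY)_\ell|_2^2\big)+\sum_i\Big(\frac{\mu_i^2\xi_i^2}{d_i}+d_i|Y_i|_2^2\Big)\Big].$$

The inner infimum is $-\infty$ unless $|(B^TY)_\ell|_2\le\eta_\ell$ for all $\ell$, in which case it equals $2\sum_i\xi_i\mu_i|Y_i|_2$. By Hölder's inequality and (6),

$$\inf_{\mathcal C}(U+V)\le4\gamma_p.\tag{7}$$

*Step 3: the transient.* We claim that on $\mathcal C$,

$$\eta^TG\xi\le\kappa\sqrt{UV}\le\tfrac{\kappa}{2}(U+V),\qquad\kappa=1+\tfrac54\ln n.\tag{8}$$

Let now $Y(t)=\exp(-tD^{-1}L)D^{-1}M\operatorname{diag}(\xi)$, so that $D\dot Y=-LY$. Put

$$g(t)^2=\sum_\ell w_\ell\,|(B^TY(t))_\ell|_1^2.$$

The Cauchy–Schwarz inequality gives

$$\eta^TG\xi=\int_0^\infty\sum_\ell\eta_\ell w_\ell|(B^TY)_\ell|_1\,dt\le\sqrt U\int_0^\infty g\,dt.$$

For $1<\sigma\le2$, the function $\psi=\frac12|\cdot|_\sigma^2$ is continuously differentiable and satisfies

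$$\langle\nabla\psi(a)-\nabla\psi(b),a-b\rangle\ge(\sigma-1)|a-b|_\sigma^2.$$

This is the differential form of the inequality $|a+b|_\sigma^2+|a-b|_\sigma^2\ge2|a|_\sigma^2+2(\sigma-1)|b|_\sigma^2$ (Ball, Carlen and Lieb, 1994).

Choose $1-1/\sigma=1/(2\ln n)$, which is allowed since $n\ge3$. Then $\sigma-1\ge1/(2\ln n)$, and $|a|_1^2\le n^{1/\ln n}|a|_\sigma^2\le3|a|_\sigma^2$ on $\mathbb R^n$. Summing over the edges $\ell=(i,j)$,

$$\frac d{dt}\sum_id_i\psi(Y_i)=-\sum_\ell w_\ell c_\ell^2\,\langle\nabla\psi(Y_i)-\nabla\psi(Y_j),Y_i-Y_j\rangle\le-\frac{g^2}{6\ln n}.$$

Since $Y(0)$ is diagonal, $\sum_id_i\psi(Y_i(0))=V/2$. Hence $\int_0^\infty g^2\,dt\le3V\ln n$. With $T=\frac12\ln n$, it follows that

$$\int_0^Tg\,dt\le\sqrt{3TV\ln n}\le\tfrac54\sqrt V\ln n.$$

For $t\ge T>\frac12$ and $\lambda\ge1$, we have $\lambda\exp(-2\lambda t)\le\exp(-2t)$. Expansion in eigenvectors of $D^{-1}L$ therefore gives

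$$g(t)^2\le n\operatorname{tr}\big(Y(t)^TLY(t)\big)\le n\exp(-2t)\operatorname{tr}\big(Y(0)^TDY(0)\big)=nV\exp(-2t).$$

Thus $\int_T^\infty g\,dt\le\sqrt V$, and (8) follows.

*Step 4: one choice of weights for all vectors.* Fix $\Lambda$ with $2\kappa\gamma_p<\Lambda<(2+3\ln n)\gamma_p$. For small $\epsilon>0$, let $\Delta$ be the compact convex set of pairs of probability vectors $(\alpha,\beta)\in\mathbb R^n\times\mathbb R^m$ with all entries at least $\epsilon$. Associate with each pair the vectors $\xi=\alpha^{1/p}$ and $\eta=\beta^{1/q}$.

By (7), every point of $\Delta$ has a neighbourhood on which one fixed element of $\mathcal C$ gives $\frac\kappa2(U+V)<\Lambda$. Combine these elements by a partition of unity. By convexity, the result is a continuous map from $\Delta$ to $\mathcal C$ with the same property.

The corresponding $G$ is continuous on $\Delta$ by dominated convergence, since the decay rate is at least 1. So are the nonnegative vectors $a,b$ given by

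$$a_i=(G^T\eta)_i/\alpha_i^{1/q},\qquad b_\ell=(G\xi)_\ell/\beta_\ell^{1/p}.$$

By (8), $\alpha^Ta=\beta^Tb=\eta^TG\xi<\Lambda$ throughout $\Delta$.

Map $(\alpha,\beta)$ to the Euclidean projection of $(\alpha+a,\beta+b)$ onto $\Delta$. Brouwer's theorem gives a fixed point. With $a,b$ evaluated there, this point maximizes $a^T\alpha'+b^T\beta'$ over $(\alpha',\beta')\in\Delta$. Since $\Delta$ is a product,

$$(1-n\epsilon)\max_ia_i\le\alpha^Ta<\Lambda,\qquad(1-m\epsilon)\max_\ell b_\ell\le\beta^Tb<\Lambda.$$

Lemma 5(b) gives $\|G\|_p\le\Lambda/(1-(n+m)\epsilon)$. For small $\epsilon$, this is less than $(2+3\ln n)\gamma_p$.

*Step 5: the controller.* With these weights, let $H(s)=WB^TD^{-1}(sI+LD^{-1})^{-1}$. It is stable and strictly proper, and (3) gives

$$F_{\widetilde K}(s)=H(s/k)M+k\,\big[(s/k)H(s/k)\big].$$

Scaling time does not change $L_p$ gains. By Lemma 5(a), $J_p(\widetilde K)\le\|G\|_p+O(k)$, which gives the stated bound for small $k$. Finally, $R_{\widetilde K}$ is stable because $\exp(-tLD^{-1})B$ decays exponentially, so its $L_p$ gain is finite. ∎

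## 4. Control on Networks

The controller of Theorem 1 is implemented by one scalar PI controller per node, whose output is divided among the incoming links:

$$\dot\chi_i=e_i,\qquad u_\ell=\frac{f_\ell}{\phi_i}\big(\mu_ie_i+\mu_i^2\chi_i\big),\qquad i=h(\ell).$$

The PI parameters depend only on the local leakage rate. The graph and the exponent $p$ enter only through the splitting ratios $f_\ell/\phi_i$. Each link reads one node, whereas an edge in (2) reads two. When $v=0$ and $r\ge0$, no flow ever reverses direction.

For open networks the optimal value has familiar forms:

$$\gamma_1=\max_i\mu_i\operatorname{dist}(i,\text{exterior}),\qquad\gamma_\infty=\max_{S\ne\emptyset}\frac{\sum_{i\in S}\mu_i}{\sum_{\ell\in\partial S}c_\ell}.$$

Here $\partial S$ consists of the links with exactly one end in the node set $S$, and the second formula is the max-flow min-cut theorem. For intermediate $p$, the number $\gamma_p^{-q}$ is the first eigenvalue of the weighted $q$-Laplacian in (5).

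The controller of Theorem 2 has the sparsity of $B^T$. As with (2) on a closed network, its realization with one integrator per node contains one integrator that does not affect $u$. The next result shows that the logarithm is a cost of linear time-invariant control, which centralization does not remove.

**Theorem 3.** *Let $p=\infty$. There are constants $c,C>0$ and closed flow networks with arbitrarily large $n$ such that*

1. *some nonlinear controller is 3-admissible and has effort at most $2\gamma_\infty\le C$;*
2. *every stabilizing rational controller that is $\tau$-admissible for some finite $\tau$ has effort at least $c\ln n$.*

**Proof.** Take $M=I$ and $c_\ell=1$ on 3-regular expander graphs, for which $|\partial S|\ge h_0\min(|S|,n-|S|)$ with $h_0>0$ independent of $n$ (see Hoory, Linial and Wigderson, 2006). If $\mathbf 1^Tr=0$ and $|r|_\infty\le1$, then $|\sum_{i\in S}r_i|\le|\partial S|/h_0$ for all $S$. The max-flow min-cut theorem gives $\gamma_\infty\le1/h_0$.

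For the first claim, let the controller compute $\hat r=e+Pu$ from an internal model and subtract the mean of its entries to obtain $\rho$. Let $u(t)$ be the point of least Euclidean norm satisfying

$$Bu=\rho(t),\qquad |u|_\infty\le\gamma_\infty|\rho(t)|_\infty.$$

The loop is well posed, because its dynamics involve $u$ only through $Bu=\rho$ and are therefore linear. If $v=0$, then $\hat r=r$, so the effort is at most $2\gamma_\infty$. If $r=0$, then $Bu=\hat r=-(s+1)^{-1}Bv$. Hence $z=(s+1)^{-2}Bv$, and this map has gain 3.

For the second claim, put $X=F_K(0)$. Since $sR_K=P-PF_KP$, admissibility forces $BXB=B$. Thus $X(\delta_i-\delta_j)$ is a unit flow between $j$ and $i$, and

$$|X\delta_i|_1+|X\delta_j|_1\ge\operatorname{dist}(i,j).$$

The average distance $\bar d$ in a 3-regular graph is at least $\log_2n-O(1)$. The entries of $\operatorname{abs}(X)$ sum to at least $n\bar d/2$, and there are $3n/2$ rows. Constant references then give $J_\infty(K)\ge\|X\|_\infty\ge\bar d/3$. ∎

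## 5. Examples

The two-buffer system of Rantzer, Lidström and Pates (2016) has

$$M=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad B=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$

Here $\Theta=I$ for every $p$, and Theorem 1 gives

$$\widehat K=\begin{pmatrix}1+\frac1s&0\\0&2+\frac4s\end{pmatrix},\qquad F_{\widehat K}=\begin{pmatrix}1&\frac2{s+1}\\0&2\end{pmatrix}.$$

The threshold is the induced $p$-norm of $\left(\begin{smallmatrix}1&2\\0&1/4\end{smallmatrix}\right)$, which is at most 3. So for $\tau\ge3$, this diagonal controller is optimal for all $p$ at once, with $\gamma_1=4$, $\gamma_2\approx2.92$ and $\gamma_\infty=3$.

When there are alternative routes, the design must depend on $p$. Consider one buffer with $\mu_1=1$, one large supply and $\nu$ small ones:

$$B=b^T=(1,\ \nu^{-1/2},\ \dots,\ \nu^{-1/2}).$$

Then $\gamma_p=1/|b|_q$. Every positive multiple of (2) has static closed loop gain $b/2$, so its effort exceeds the optimum by at least the factor

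$$\tfrac12|b|_p|b|_q\ge\tfrac12\nu^{|1/2-1/p|}.$$

Nor can another rational design serve all norms. Its static gain $X$ satisfies $b^TX=1$, so $|X|_1|X|_\infty\ge|X|_2^2\ge\frac12$, whereas $\gamma_1\gamma_\infty=1/(1+\sqrt\nu)$.

## 6. Conclusions

For open flow networks and $\tau$ above an explicit threshold, structure preserving PI control is optimal in every $L_p$ gain. Nothing is gained there from nonlinearity, centralization or giving up positivity of the map from $r$ to $u$. For closed networks and large $\tau$, the loss is at most logarithmic, and this order is attained for the peak gain.

The threshold in Theorem 1 is only sufficient, and for $p=2$ it is no smaller than that of (2). The weights in Theorem 2 come from a fixed point argument, with no efficient algorithm given. The logarithm is not needed for $p=2$, and the best factor for other finite $p$ is not determined here.

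## References

- Ball, K., Carlen, E. and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
- Bergeling, C., Pates, R. and Rantzer, A. (2019). On closed-form H-infinity optimal control and large-scale systems. arXiv:1903.06444.
- Blanchini, F., Devia, C.A., Giordano, G., Pesenti, R. and Rosset, F. (2022). Fair and sparse solutions in network-decentralised flow control. *IEEE Control Systems Letters* 6.
- Briat, C. (2013). Robust stability and stabilization of uncertain linear positive systems via integral linear constraints. *Int. J. Robust Nonlinear Control* 23.
- Dahleh, M.A. and Pearson, J.B. (1987). $L^1$-optimal compensators for continuous-time systems. *IEEE Trans. Automat. Control* 32.
- Goranci, G., Henzinger, M., Räcke, H., Sachdeva, S. and Sricharan, A.R. (2024). Electrical flows for polylogarithmic competitive oblivious routing. *Proc. ITCS*.
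- Gurel-Gurevich, O., Nachmias, A. and Sachdeva, S. (2026). A tight bound on localization of electrical flows. Preprint, cited from memory.
- Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43.
- Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46.
- Lidström, C. and Rantzer, A. (2016). Optimal distributed H-infinity state feedback for systems with symmetric and Hurwitz state matrix. *Proc. ACC*; arXiv:1510.00070.
- Rantzer, A. (2015). Scalable control of positive systems. *European J. Control* 24.
- Rantzer, A., Lidström, C. and Pates, R. (2016). Structure preserving H-infinity optimal PI control. arXiv:1612.07824.
- Schild, A., Rao, S. and Srivastava, N. (2018). Localization of electrical flows. *Proc. SODA*.
- Stoorvogel, A.A. (1995). Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Automat. Control* 40.
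- Xu, Q. (1998). Littlewood–Paley theory for functions with values in uniformly convex spaces. *J. Reine Angew. Math.* 504.

## Appendix

**Lemma 4.** *If a controller for a flow network is $\tau$-admissible with $\tau<\infty$, then its effort $J$ is at least $\gamma_p$.*

**Proof.** Assume $J<\infty$ and let $Bv_0=Mr_0$. Apply $r=0$, with $v=-v_0$ on $[0,T]$ and $v=0$ afterwards. Then $\|z\|_{L_p}\le\tau T^{1/p}|v_0|_p$.

The error is $e=-Pv-Pu$, so the same $u$ results from the reference $-Pv$ with no disturbance. Component $i$ of this reference is a pulse of height $(r_0)_i$ filtered by $\mu_i/(s+\mu_i)$. Hence $\|u\|_{L_p}\le JT^{1/p}|r_0|_p$.

Let $\varphi$ be smooth, with compact support in $(0,1)$ and $0\le\varphi\le1$. By Hölder's inequality, the average $\bar u=T^{-1}\int\varphi(t/T)u\,dt$ satisfies $|\bar u|_p\le J|r_0|_p$, and $\int_0^T|z|_p\,dt=O(T)$.

On $[0,T]$ we have $\ddot z+M\dot z=Bu-Mr_0$. Multiplying by $\varphi(t/T)/T$ and integrating by parts gives

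$$B\bar u-Mr_0\int_0^1\varphi=O(1/T).$$

Let $T\to\infty$ and then $\int\varphi\to1$. A limit point $u_0$ of the averages satisfies $Bu_0=Mr_0$ and $|u_0|_p\le J|r_0|_p$. ∎

The last lemma is classical. Part (b) is the Schur test.

**Lemma 5.** *Let $G\ge0$ be a matrix.*

*(a) If each entry of an impulse response, including its direct term, has total absolute mass at most the corresponding entry of $G$, then the $L_p$ gain is at most $\|G\|_p$.*

*(b) If $\alpha>0$ and $\beta\ge0$ satisfy $G\alpha^{1/p}\le\Lambda\beta^{1/p}$ and $G^T\beta^{1/q}\le\Lambda\alpha^{1/q}$, with zeroth powers read as $\mathbf 1$, then $\|G\|_p\le\Lambda$.*

**Proof.** Young's inequality gives $\|u_\ell\|_{L_p}\le\sum_iG_{\ell i}\|r_i\|_{L_p}$, which implies (a).

For $p=1$ and $p=\infty$, the hypotheses of (b) bound the column sums and the row sums respectively. Otherwise Hölder's inequality gives

$$|(Gr)_\ell|^p\le(G\alpha^{1/p})_\ell^{p-1}\sum_iG_{\ell i}\alpha_i^{-1/q}|r_i|^p\le\Lambda^{p-1}\beta_\ell^{1/q}\sum_iG_{\ell i}\alpha_i^{-1/q}|r_i|^p.$$

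Summing over $\ell$ yields $|Gr|_p^p\le\Lambda^p|r|_p^p$. ∎
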